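\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Monotone $k$-Submodular Knapsack Maximization\\ with an Exact Unconstrained Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To maximize a monotone $k$-submodular function under a knapsack constraint, one must both select items and label them. With value queries, the best ratio falls from $1-\frac1e$ at $k=1$ to $\frac12$ as $k$ grows, and labelling alone is hard enough to force this. We study what happens when the unconstrained labelling problem is solved exactly by an oracle. If the oracle accepts prices, the optimal ratio is exactly $\frac45$ for every $k\ge2$, and exactly $\frac{4\beta}{4\beta+1}$ when the algorithm may spend $\beta\ge1$ times the budget. If the oracle only labels given sets, we achieve $0.54$ for every $k$, and we prove that $1-\frac1e$ is impossible for large $k$. In both models, reaching a $1-\varepsilon$ fraction of the optimum takes $\Theta(1/\varepsilon)$ times the budget for every $k\ge2$, compared with $O(\log(1/\varepsilon))$ for $k=1$.
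\end{abstract}

\section{Introduction}

In $k$-submodular maximization one chooses some items and gives each of them one of $k$ labels, such as a sensor type or an advertising topic \cite{OY}.

Let $V$ be a set of $n$ items. A \emph{labelling} is a set $S\subseteq V\times[k]$ in which no item appears twice, and $U(S)$ is the set of its items. For a function $f$ on labellings and $a\notin U(S)$, put $\Delta_{a,i}(S)=f(S\cup\{(a,i)\})-f(S)$. We call $f$ \emph{monotone $k$-submodular} if
$$0\le\Delta_{a,i}(S')\le\Delta_{a,i}(S)\qquad\text{whenever } S\subseteq S',\ a\notin U(S'),\ i\in[k].$$
For monotone functions this agrees with the definition of Huber and Kolmogorov \cite{HK}; see \cite{WZ}. We normalize $f(\varnothing)=0$. Each item has an integer cost $c_a\ge0$, and $c(\cdot)$ denotes the total cost of a set or a labelling. Given a budget $B$, the goal is to approximate
$$\OPT=\max\{f(S):c(S)\le B\}=\max\{h(A):c(A)\le B\},\qquad\text{where } h(A)=\max_{U(S)=A}f(S).$$

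Tang, Wang and Chan \cite{TWC} introduced this problem and adapted to it the $(1-\frac1e)$-approximation of Sviridenko \cite{Svi} for $k=1$. They obtained the ratio $\frac12(1-\frac1e)$ (see also their corrigendum). Their analysis passes through the unconstrained optimum $h$, and they trace the extra factor $\frac12$ to the fact that greedy labelling only approximates $h$. The ratio has since been raised to $\frac12$ \cite{Wang}. This is asymptotically optimal, because the unconstrained problem is already that hard \cite{ITY}. The matching lower bound therefore says nothing about the difficulty caused by the budget. If the unconstrained problem could be solved exactly, would Sviridenko's ratio come back?

We consider two kinds of exact solver, each available in addition to value queries.
\begin{itemize}
\item A \emph{labelling query} consists of a labelling $Y$ and a set $A\subseteq V\setminus U(Y)$. It returns a best labelling $S\supseteq Y$ with $U(S)=U(Y)\cup A$. This is the optimum that appears in the analysis of \cite{TWC}. For $k=1$ it gives no information.
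\item A \emph{priced query}, or demand query, consists of prices $\pi_{a,i}\in\mathbb R\cup\{\infty\}$. It returns a labelling maximizing $f(S)-\sum_{(a,i)\in S}\pi_{a,i}$. This is also an unconstrained problem, and a labelling query is a special case of it.
\end{itemize}
Ties are broken by an arbitrary fixed order on labellings. For a constant $\beta\ge1$, an algorithm has \emph{ratio $\rho$ with budget $\beta B$} if it returns a labelling of cost at most $\beta B$ and expected value at least $\rho\cdot\OPT$. Here $\OPT$ still refers to the budget $B$. The best ratios achievable with polynomially many queries are as follows, and the last two rows are new.

\begin{center}
\begin{tabular}{lll}
\toprule
Queries ($k\ge2$) & Budget $B$ & Budget $\beta B$\\
\midrule
value only \cite{Wang,Chen} & between $\frac12$ and $\frac{k}{2k-1}$ & between $\frac12$ and $\frac{k}{2k-1}$\\[3pt]
labelling & at least $0.54$; below $1-\frac1e$ for large $k$ & between $\frac{\beta}{\beta+1}$ and $\frac{4\beta}{4\beta+1}$\\[3pt]
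priced & exactly $\frac45$ & exactly $\frac{4\beta}{4\beta+1}$\\
\bottomrule
\end{tabular}
\end{center}

Exact labelling thus breaks the barrier of $\frac12$ uniformly in $k$ (Theorem \ref{thm:lab}), but it does not restore $1-\frac1e$ (Theorem \ref{thm:labhard}). For priced queries we determine the whole trade-off between value and budget (Theorems \ref{thm:price} and \ref{thm:pricehard}). It shows a jump between $k=1$ and $k=2$ that neither solver removes. For $k=1$, the greedy algorithm reaches $(1-\varepsilon)\OPT$ with $\beta=O(\log(1/\varepsilon))$. For every $k\ge2$, one needs $\beta\ge\frac{1-\varepsilon}{4\varepsilon}$.

\medskip\noindent\textbf{Related works.}

\noindent\emph{Submodular knapsack.} For $k=1$, the ratio $1-\frac1e$ of \cite{Svi} is optimal with value queries \cite{NW}. Badanidiyuru, Dobzinski and Oren \cite{BDO} showed that demand queries give $\frac89-\varepsilon$ for monotone submodular functions and $\frac12-\varepsilon$ for subadditive functions, and that the latter is tight. The function $h$ is subadditive, but it need not be submodular \cite{LLN}, so only the second guarantee applies to it. Our algorithm for priced queries starts, as theirs does, from two solutions whose costs lie on either side of the budget.

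\noindent\emph{$k$-submodular maximization.} Without constraints, greedy labelling has ratio $\frac12$ \cite{WZ}. Iwata, Tanigawa and Yoshida \cite{ITY} achieved $\frac k{2k-1}$ and ruled out ratios above $\frac{k+1}{2k}$, and Chen \cite{Chen} recently showed that $\frac k{2k-1}$ is the exact threshold. The ratio $\frac12$ is achievable under a cardinality constraint \cite{OY} and a matroid constraint \cite{Sak}. For a knapsack constraint, the bound of \cite{TWC} was improved in \cite{XLZL} and \cite{HWZ}, and Wang \cite{Wang} proved that the greedy algorithm with one guess achieves $\frac12$. All of these results use value queries only.

\section{Preliminaries}

For a labelling $S$ and $A\subseteq V$, let $S_A$ consist of the pairs of $S$ whose items lie in $A$. When $V$ is linearly ordered, $S_{<a}$ and $S_{\le a}$ are defined in the same way. On the subsets of a fixed labelling, $f$ is a monotone submodular set function. In particular, let $Z$ and $S$ label disjoint sets of items, and put $\mu_a=f(Z\cup S_{\le a})-f(Z\cup S_{<a})$. Then
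\begin{equation}\label{eq:xos}
f(Z\cup S_A)\ge f(Z)+\sum_{a\in A}\mu_a\quad\text{for all }A\subseteq U(S),\text{ with equality for }A=U(S).
\end{equation}

The first lemma is a form of the exchange argument of \cite{WZ,ITY,OY}.

\begin{lemma}\label{lem:exch}
Let $V$ be linearly ordered, let $T,X$ be labellings, and let $U(T)\cap U(X)\subseteq P\subseteq U(T)$. Then
$$f(T)\le f(T\cup X_{V\setminus P})\le f(X\cup T_{V\setminus P})+\sum_{(a,i)\in T_P}\Delta_{a,i}(X_{<a}).$$
\end{lemma}
\begin{proof}
Start from $T\cup X_{V\setminus P}$ and go through the pairs $(a,i)\in T_P$ in order. Delete $(a,i)$, and then add the pair of $X$ at $a$ if there is one. After the deletion the labelling still contains $X_{<a}$, so the value drops by at most $\Delta_{a,i}(X_{<a})$. The addition does not decrease the value. The process ends at $X\cup T_{V\setminus P}$.
\end{proof}

We use partial enumeration as in \cite{Svi,TWC}. We discard pairs instead of items, since an item of the optimum may have a large gain under a different label. An \emph{$M$-small instance}, where $M>0$, comes with a set of \emph{allowed} pairs, each satisfying $f(\{(a,i)\})\le M$.

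\begin{lemma}\label{lem:guess}
Fix $\rho<1$ and $\beta\ge1$. Suppose that on every $M$-small instance, a procedure returns a labelling of cost at most $\beta B$ whose expected value is at least $\rho f(T)-2M$, for every labelling $T$ of allowed pairs with $c(T)\le B$. Then polynomially many calls to it give ratio $\rho$ with budget $\beta B$ on all instances.
\end{lemma}
\begin{proof}
Let $\ell=\lceil 2/(1-\rho)\rceil$. Enumerate all labellings $Y$ with $|Y|\le\ell$ and $c(Y)\le B$. For each, take the function $f(Y\cup\cdot)-f(Y)$ on $V\setminus U(Y)$, the budget $B-c(Y)$ and $M=f(Y)/\ell$, and allow the pairs with $\Delta_{a,i}(Y)\le M$. Run the procedure and add $Y$ to its output. If $M=0$, use $Y$ alone. Every candidate costs at most $\beta B$, and we return the best one.

If an optimal solution has at most $\ell$ pairs, it is enumerated. Otherwise, order its pairs greedily by marginal gain and let $Y$ be the first $\ell$ of them. Each remaining pair then has gain at most $f(Y)/\ell$ and is allowed. This candidate has expected value at least $f(Y)+\rho(\OPT-f(Y))-2f(Y)/\ell\ge\rho\cdot\OPT$.
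\end{proof}

A query to $f(Y\cup\cdot)-f(Y)$ is answered by a query of the same kind to $f$. For a priced query, give price $0$ to the pairs of $Y$ and price $\infty$ to the other labels of their items.

The next two tools are online gradient ascent and pipage rounding.

\begin{lemma}[\cite{Zin}]\label{lem:ogd}
Let $\mathcal P\ni0$ be a closed convex set whose points have Euclidean norm at most $D$, and let $u^1,\dots,u^N$ be any vectors of norm at most $\Lambda$. Put $p^1=0$, and let $p^{j+1}$ be the projection of $p^j+\frac{D}{\Lambda\sqrt N}u^j$ onto $\mathcal P$. Then $\sum_{j=1}^N\langle u^j,p-p^j\rangle\le D\Lambda\sqrt N$ for all $p\in\mathcal P$.
\end{lemma}

For a set function $g$, its \emph{multilinear extension} $G(y)$ is the expectation of $g$ on a set that contains each item $a$ independently with probability $y_a$.

\begin{lemma}[cf.\ \cite{AS,CCPV}]\label{lem:pipage}
From $y\in[0,1]^V$ and the costs alone, one can sample a set $R$ with $c(R)\le\sum_ac_ay_a$ such that $\E g(R)\ge G(y)-M$ for every monotone submodular $g\ge0$ whose singleton values are at most $M$.
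\end{lemma}
\begin{proof}
Raise the coordinates of cost zero to $1$. While two coordinates $a,b$ are fractional, move along the direction $\mathbf e_a/c_a-\mathbf e_b/c_b$ to one of the two points where this line leaves the cube, choosing between them so that the expected displacement is zero. The cost is unchanged. Since $G$ is convex on the line, its expectation does not decrease. Setting the last fractional coordinate to $0$ loses at most $M$.
\end{proof}

Our lower bounds use the smoothing method of Mirrokni, Schapira and Vondr\'ak \cite{MSV,Von}. Let $K\subseteq\mathbb R^m_{\ge0}$ be compact, convex and down-closed. Call a smooth function \emph{strict} if on $K$ all its first partial derivatives are positive and all its second partial derivatives, including the mixed ones, are negative. Suppose that each pair $(a,i)$ carries a nonnegative vector, and that the sum $x(S)$ of these vectors lies in $K$ for every labelling $S$. Then $S\mapsto F(x(S))$ is monotone $k$-submodular for every strict $F$.

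\begin{lemma}\label{lem:smooth}
Let $F$ and $F_0$ be strict, and let $r(x)=\|Lx\|$ for a linear map $L$. Suppose that $|F-F_0|=O(r^2)$ and $\|\nabla F-\nabla F_0\|=O(r)$ on $K$. Then there are $r_0\in(0,1)$ and a function $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,r_0]$ and to $1$ on $[1,\infty)$, such that $\hat F=F_0+\chi(r)(F-F_0)$ is strict.
\end{lemma}
\begin{proof}
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\chi(r)=\psi(\kappa\ln r)$ and $r_0=e^{-1/\kappa}$. The gradient of $\chi(r(x))$ is $O(\kappa/r)$ and its Hessian is $O(\kappa/r^2)$. By the product rule, each first or second derivative of $\hat F$ is within $O(\kappa)$ of a convex combination of the same derivatives of $F$ and $F_0$. These are bounded away from zero by compactness, so a small $\kappa>0$ suffices.
\end{proof}

\begin{lemma}\label{lem:hide}
For given costs and budget, let $f_0$ be a fixed function and $f$ a random function, both bounded by a constant. Suppose that each fixed permitted query, value queries included, has the same answer for $f$ and $f_0$ with probability $1-\exp(-n^{\Omega(1)})$. Then every algorithm with budget $\beta B$ and polynomially many queries has, for some outcome of $f$, expected value at most $\max\{f_0(S):c(S)\le\beta B\}+o(1)$.
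\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, run it on $f_0$, and append a value query for its output. By the union bound, all answers are the same for $f$ with probability $1-o(1)$. Now average over the random bits.
\end{proof}

\section{Knapsack constraint with labelling queries}

Consider an $M$-small instance. For a nonnegative vector $p$ indexed by the allowed pairs, write $y_a=\sum_ip_{a,i}$, and let
$$\mathcal P=\Big\{p\ge0:\ y_a\le1\text{ for all }a,\ \ \sum_ac_ay_a\le B\Big\}.$$
Given $p\in\mathcal P$ and a labelling $J$ of allowed pairs, label a set $R$ at random as follows. Items of $U(J)$ receive their labels in $J$. Every other item $a$ independently receives label $i$ with probability $p_{a,i}/y_a$, and stays unlabelled if $y_a=0$. Let $g_J(R)$ be the expected value of the result, and let $G_J$ be the multilinear extension of $g_J$. Each $g_J$ is monotone and submodular, is at most $h$, and has singleton values at most $M$. The same holds for their convex combinations, which we call \emph{minorants} at $p$.

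A minorant may use the unknown optimal labels, because Lemma \ref{lem:pipage} never evaluates it. We show that at every $p$, either some minorant is large or a computable direction points towards the optimum. Call a vector $u$ \emph{estimable} if $O(nk)$ value queries suffice to sample a vector with mean $u$ and entries in $[0,M]$. The integration over scaled copies of $p$ below follows the non-oblivious methods of \cite{FW,ZDCHY}.

\begin{lemma}\label{lem:key}
For every $p\in\mathcal P$ there is an estimable $u$ with the following property. For every labelling $T$ of allowed pairs, some minorant $g$ at $p$ satisfies
$$G(y)\ge0.54\,f(T)-\langle u,\one_T-p\rangle.$$
\end{lemma}
\begin{proof}
Order $V$ so that $y_a$ is nondecreasing. For $t\in[0,1]$, let $X^t$ give each item $a$ the label $i$ with probability $tp_{a,i}$, independently over items. Define
\begin{align*}
\Phi(t)&=\E f(X^t), & m_{a,i}(t)&=\E\,\Delta_{a,i}(X^t_{<a}), & \gamma_a(t)&=t\sum_ip_{a,i}m_{a,i}(t),\\
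\Pi&=\sum_a(1-y_a)\gamma_a(1), & d_{a,i}(t)&=\E\,\Delta_{a,i}(X^t_{V\setminus\{a\}}), & \delta_a(t)&=\sum_ip_{a,i}d_{a,i}(t).
\end{align*}
Note that $\gamma_a(t)=\E[f(X^t_{\le a})-f(X^t_{<a})]$. Telescoping, differentiation and diminishing returns give
\begin{equation}\label{eq:facts}
\sum_a\gamma_a(t)=\Phi(t),\qquad\sum_a\delta_a(t)=\Phi'(t),\qquad\gamma_a(t)\ge t\delta_a(t),\qquad\gamma_a(t)\ge t\gamma_a(1).
\end{equation}
We prove two bounds on $f(T)$. The first is useful when $\Pi$ is small and the second when $\Pi$ is large.

\medskip\noindent\emph{Using the labels of $T$.} Write $O=U(T)$, $X=X^1$ and $Z=X_{V\setminus O}$. For $a\in O$ put $\mu_a=f(Z\cup T_{\le a})-f(Z\cup T_{<a})$. By \eqref{eq:xos} and monotonicity,
$$f(Z\cup T_{U(X)})\ge f(T)-\sum_{a\in O\setminus U(X)}\mu_a.$$
The left side has expectation $G_T(y)$. The numbers $\mu_a$ depend only on $Z$, which is independent of $X_O$. Hence
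\begin{equation}\label{eq:drop}
f(T)\le G_T(y)+\E\sum_{a\in O}(1-y_a)\mu_a.
\end{equation}

Let $P$ be an initial segment of $O$. The labelling $Z\cup X_P$ agrees with $X$ up to and including every $a\in P$. Apply Lemma \ref{lem:exch} to $T_P$ and $Z\cup X_P$, and then diminishing returns, to get
\begin{align*}
\sum_{a\in P}\mu_a=f(Z\cup T_P)-f(Z)&\le f(Z\cup X_P)-f(Z)+\sum_{(a,i)\in T_P}\Delta_{a,i}(X_{<a})\\
&\le\sum_{(a,i)\in T_P}\big(f(X_{\le a})-f(X_{<a})+\Delta_{a,i}(X_{<a})\big).
\end{align*}
The weights $1-y_a$ are nonnegative and nonincreasing along $O$, so they form a nonnegative combination of indicators of initial segments. Thus \eqref{eq:drop} yields
$$f(T)\le G_T(y)+\langle v,\one_T\rangle,\qquad\text{where } v_{a,i}=(1-y_a)\big(\gamma_a(1)+m_{a,i}(1)\big).$$
We have $\langle v,p\rangle=\sum_a(1-y_a^2)\gamma_a(1)$. Also $1-y_a^2\le\frac9{25}+\frac45(1-y_a)$, because $(y_a-\frac25)^2\ge0$. Therefore
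\begin{equation}\label{eq:first}
f(T)\le G_T(y)+\tfrac9{25}\Phi(1)+\tfrac45\Pi+\langle v,\one_T-p\rangle.
\end{equation}

\noindent\emph{Using the random labels.} Apply Lemma \ref{lem:exch} to $T$ and $X^t$ with $P=O\cap U(X^t)$, and bound the gain of each pair of $T_{V\setminus P}$ by its gain at $X^t$. Taking expectations,
$$f(T)\le\Phi(t)+\langle w(t),\one_T\rangle,\qquad\text{where } w_{a,i}(t)=ty_am_{a,i}(t)+(1-ty_a)d_{a,i}(t).$$
Omitting the argument $t$ on the right, we have
$$\langle w(t),p\rangle=\sum_a\big(y_a\gamma_a+(1-ty_a)\delta_a\big)=\sum_a\big(\gamma_a+(1-t)\delta_a-(1-y_a)(\gamma_a-t\delta_a)\big).$$
Applying \eqref{eq:facts} to the last and the middle expression, respectively, gives
$$\langle w(t),p\rangle\le\Phi(t)+(1-t)\Phi'(t)\qquad\text{and}\qquad\langle w(t),p\rangle\le\Phi(t)+\Phi'(t)-t\Pi.$$
Use the first bound on $[0,\frac23]$ with the weight $\omega(t)=e^{-2/3}/(9(1-t)^3)$, and the second on $[\frac23,1]$ with the weight $\omega(t)=e^{2(t-1)}$. These weights are integrating factors:
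$$\int_0^{2/3}\omega\,\big(2\Phi+(1-t)\Phi'\big)\,dt=e^{-2/3}\Phi(\tfrac23),\qquad\int_{2/3}^1\omega\,(2\Phi+\Phi')\,dt=\Phi(1)-e^{-2/3}\Phi(\tfrac23).$$
With $\bar w=\int_0^1\omega(t)w(t)\,dt$ we obtain
\begin{equation}\label{eq:second}
C_1f(T)\le\Phi(1)-C_2\Pi+\langle\bar w,\one_T-p\rangle,
\end{equation}
where
$$C_1=\int_0^1\omega\,dt=\frac12-\frac{e^{-2/3}}{18}=0.47147\ldots,\qquad C_2=\int_{2/3}^1t\,\omega\,dt=\frac14-\frac{e^{-2/3}}{12}=0.20721\ldots$$

\noindent\emph{Combining the bounds.} Add $\frac54C_2$ times \eqref{eq:first} to \eqref{eq:second}. The term $\Pi$ cancels, and $\Phi(1)=G_\varnothing(y)$, so
$$\big(C_1+\tfrac54C_2\big)f(T)\le\big(1+\tfrac9{20}C_2\big)G_\varnothing(y)+\tfrac54C_2\,G_T(y)+\big\langle\bar w+\tfrac54C_2v,\ \one_T-p\big\rangle.$$
Divide by $1+\frac{17}{10}C_2$. The coefficient of $f(T)$ exceeds $0.7304/1.3523>0.54$, and the first two terms on the right become $G(y)$ for a minorant $g$. The vector $u=(\bar w+\frac54C_2v)/(1+\frac{17}{10}C_2)$ does not depend on $T$. To estimate it, draw $t$ with density $\omega/C_1$ and replace each expectation by one sample. The entries of this estimate lie in $[0,M]$, since $C_1+\frac52C_2<1$.
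\end{proof}

With a larger budget, we can buy the likely items outright and leave their labels to the oracle.

\begin{lemma}\label{lem:beta}
Let $\beta\ge1$, $p\in\mathcal P$ and $y'_a=\min\{1,\beta y_a\}$. There is an estimable $u$ such that, for every labelling $T$ of allowed pairs, some minorant $g$ at $p$ satisfies $G(y')\ge\frac\beta{\beta+1}f(T)-\langle u,\one_T-p\rangle$.
\end{lemma}
\begin{proof}
Let $L=\{a:\beta y_a<1\}$. Let $X$ give each $a\in L$ the label $i$ with probability $\beta p_{a,i}$, independently, and leave the other items unlabelled. Fix any order on $V$. Put $m_{a,i}=\E\,\Delta_{a,i}(X_{<a})$ for $a\in L$, and $m_{a,i}=0$ otherwise. For $J=T_{V\setminus L}$, monotonicity gives $G_J(y')\ge\E f(X\cup J)\ge\E f(X)=\beta\langle m,p\rangle$. By Lemma \ref{lem:exch} with $P=U(T)\cap L$,
$$f(T)\le\E f(X\cup J)+\langle m,\one_T\rangle\le\big(1+\tfrac1\beta\big)G_J(y')+\langle m,\one_T-p\rangle.$$
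Take $u=\frac\beta{\beta+1}m$.
\end{proof}

Algorithm \ref{alg:lab} uses either Lemma \ref{lem:key}, in which case it runs with $\beta=1$, or Lemma \ref{lem:beta}. It makes $O(n^3k^2)$ value queries and one labelling query, on the set that it finally buys.

\begin{algorithm}[ht]
\caption{\bf Select, then label (for an $M$-small instance)}\label{alg:lab}
\begin{algorithmic}[1]
\STATE $p^1\leftarrow0$ and $N\leftarrow n^2k$
\FOR{$j=1$ to $N$}
\STATE Sample an estimate $u^j$ of the vector $u$ at $p^j$
\STATE Let $p^{j+1}$ be the projection of $p^j+u^j/(Mnk)$ onto $\mathcal P$
\ENDFOR
\STATE Choose $j\in[N]$ uniformly and set $y'_a=\min\{1,\beta\sum_ip^j_{a,i}\}$
\STATE Round $y'$ to a set $R$ by Lemma \ref{lem:pipage}
\RETURN a best labelling of $R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lab}
For every fixed $\beta\ge1$ and all $k$, a randomized algorithm with $\mathrm{poly}(n,k)$ value and labelling queries has ratio $\max\{0.54,\frac\beta{\beta+1}\}$ with budget $\beta B$.
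\end{theorem}
\begin{proof}
Let $\rho$ be this ratio, and run Algorithm \ref{alg:lab} with the corresponding lemma. The set $R$ costs at most $\beta B$. Let $T$ be a labelling of allowed pairs with $c(T)\le B$, so that $\one_T\in\mathcal P$. Lemma \ref{lem:ogd} with $D=\sqrt n$ and $\Lambda=M\sqrt{nk}$ gives $\frac1N\sum_j\langle u^j,\one_T-p^j\rangle\le M$. Conditioned on $p^j$, the mean of $u^j$ is the vector $u$ at $p^j$. Hence the minorant $g$ at the chosen iterate satisfies $\E G(y')\ge\rho f(T)-M$. By Lemma \ref{lem:pipage}, $\E h(R)\ge\E g(R)\ge\rho f(T)-2M$. Lemma \ref{lem:guess} completes the proof.
\end{proof}

We next show that $1-\frac1e$ cannot be reached, even with adaptive labelling queries on infeasible sets. As in \cite{ITY}, we hide a random labelling. We arrange that, on every set the algorithm can find, this labelling is no better than an arbitrary one, so the oracle does not reveal it.

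\begin{theorem}\label{thm:labhard}
There are constants $\varepsilon_0>0$ and $k_0$ such that, for every $k\ge k_0$, no randomized algorithm with polynomially many value and labelling queries has ratio $1-\frac1e-\varepsilon_0$ with budget $B$. This holds even for unit costs.
\end{theorem}
\begin{proof}
Fix a small rational $\alpha\in(0,\frac14)$, and take unit costs and $B=\alpha n$. Choose a uniformly random set $O$ of $B$ items and a uniformly random labelling $T$ of $O$. For a labelling $S$, let $Bx_1$ count its items outside $O$, let $Bx_2$ count its items in $O$ that are labelled differently from $T$, and let $Bx_3=|S\cap T|$. Then $x=x(S)$ lies in $K=\{x\ge0:x_1\le\frac{1-\alpha}\alpha,\ x_2+x_3\le1\}$. The quantities
$$t=x_1+x_2+x_3=|S|/B,\qquad\tau=x_1/(1-\alpha),\qquad s=x_2/\alpha$$
all lie in $[0,1/\alpha]$.

\medskip\noindent\emph{The functions.} Put
$$q(z)=e^{-(1-\alpha)z},\quad\varphi(z)=(1-\alpha z)q(z),\quad\Phi(t)=\int_0^t\varphi,\quad\lambda(\tau,s)=1-(1-\alpha)\Phi(\tau)-\alpha\int_0^sq.$$
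Since $\varphi(0)=1$ and $\varphi'=-\alpha q-(1-\alpha)\varphi$, we have $\lambda(t,t)=\varphi(t)$. Rearranging this identity gives $1-\Phi(t)=\varphi(t)+\alpha^2\int_0^tzq(z)\,dz$. So for $t_0=1/(4\alpha)$, the number $\eta=8\alpha(1-\Phi(t_0))$ is positive and $O(\alpha^3)$. With $\Theta(t)=\eta(t-\alpha t^2/4)$, define
$$F_0=\Phi(t)+\Theta(t),\qquad F=(1-\alpha)\Phi(\tau)+\alpha\Phi(s)+x_3\lambda(\tau,s)+\Theta(t).$$

The three partial derivatives of $F-\Theta$ are
$$(1-x_3)\varphi(\tau),\qquad(1-x_2-x_3)q(s),\qquad\lambda(\tau,s).$$
On $K$ they are nonincreasing in every coordinate. They are also nonnegative, the last because $\lambda(1/\alpha,1/\alpha)=0$. The same two properties hold for $\varphi(t)$, and $\Theta$ is strict. Hence $F$ and $F_0$ are strict.

Let $r=\|(\tau-s,x_3)\|$. On the segment $r=0$ we have $\tau=s=t$, so $F$ and $F_0$ agree there together with their gradients. Every point of $K$ is within $O(r)$ of this segment. By Taylor's theorem, Lemma \ref{lem:smooth} applies and gives $\hat F$ and $r_0$. Set
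$$f(S)=\min\{1,\hat F(x(S))\},\qquad f_0(S)=\min\{1,F_0(x(S))\}.$$
Truncation preserves monotone $k$-submodularity, and $f_0$ depends only on $|S|$. By the choice of $\eta$, we have $f_0=1$ when $t\ge t_0$.

We have $f(T)=1$. On the other hand, $(1-z)e^z\le1-z^2/2$ for $z\ge0$, so every feasible $S$ satisfies
$$f_0(S)\le\Phi(1)+\eta\le\int_0^1e^{-z}\Big(1-\frac{\alpha^2z^2}2\Big)dz+\eta=1-\frac1e-\Big(1-\frac5{2e}\Big)\alpha^2+O(\alpha^3).$$
Fix $\alpha$ so small that this is at most $1-\frac1e-2\varepsilon_0$ for some $\varepsilon_0>0$.

\medskip\noindent\emph{Hidden labels do not help.} We claim that $F<F_0$ whenever $\tau=t\le t_0$ and $r>0$. In this case $x_3=\alpha\ell$, where $\ell=t-s>0$, and $\lambda(t,s)=\varphi(t)+\alpha\int_s^tq$. Integration by parts gives
$$\frac{F_0-F}\alpha=\int_s^t\big(\varphi(z)-\varphi(t)\big)dz-\alpha\ell\int_s^tq=\int_s^t(z-s)\big(-\varphi'(z)\big)dz-\alpha\ell\int_s^tq.$$
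For $z\le t_0$ we have $-\varphi'(z)\ge(1-\alpha z)q(z)\ge\frac34q(z)$. Writing $b=1-\alpha$ and using $e^{b\ell}-1\ge b\ell(1+b\ell/2)$,
$$\frac{\int_s^t(z-s)q(z)\,dz}{\int_s^tq}=\frac1b-\frac\ell{e^{b\ell}-1}\ge\frac\ell{2+\ell}.$$
The claim follows because $\alpha(2+\ell)\le2\alpha+\frac14<\frac34$. By compactness, for all sufficiently small $\delta>0$ we have $F<F_0$ whenever $t\le t_0$, $r\ge r_0$ and $|\tau-t|\le\delta$. Since $f=f_0$ when $r\le r_0$, and $f_0=1$ when $t\ge t_0$, we conclude that
\begin{equation}\label{eq:nohelp}
f(S)\le f_0(S)\qquad\text{whenever }|\tau-t|\le\delta.
\end{equation}

\noindent\emph{Answering queries.} For a fixed $S$, Hoeffding's inequality gives $|\tau-t|\le\delta$ and $x_3\le1/k+\delta$ with probability $1-e^{-\Omega(n)}$. As $s-\tau=(t-\tau-x_3)/\alpha$, these bounds imply $r\le r_0$ if $\delta$ is small and $k_0$ is large. Then $f(S)=f_0(S)$, which handles value queries.

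All candidates for a fixed labelling query label the same items, so they tie under $f_0$. The answer for $f_0$ is therefore the first candidate $S_0$. With the probability above, $f(S_0)=f_0(S_0)$ and $|\tau-t|\le\delta$. The values of $\tau$ and $t$ are common to all candidates, so by \eqref{eq:nohelp} none of them is better than $S_0$ under $f$. The answer for $f$ is thus $S_0$ as well, and Lemma \ref{lem:hide} proves the theorem.
\end{proof}

\section{Knapsack constraint with priced queries}

In an $M$-small instance, let $S(\theta)$ be a labelling of allowed pairs that maximizes $f(S)-\theta c(S)$. One priced query finds it. Costs are integers, so $c(S(2M))=0$.

We also need a rounding step. Let $Z$ and $D$ be labellings of allowed pairs on disjoint sets of items, and let $\alpha\in[0,1]$. Take the weights $\mu_a\le M$ of \eqref{eq:xos} for $Z$ and $D$. Solve the fractional knapsack problem with these weights and capacity $\alpha c(D)$, discard the one fractional pair, and add the chosen pairs to $Z$. Call the result $\mathrm{Fill}(Z,D,\alpha)$. It costs at most $c(Z)+\alpha c(D)$. Taking every pair to the extent $\alpha$ is fractionally feasible, so \eqref{eq:xos} gives
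\begin{equation}\label{eq:fill}
f(\mathrm{Fill}(Z,D,\alpha))\ge f(Z)+\alpha\big(f(Z\cup D)-f(Z)\big)-M.
\end{equation}

Algorithm \ref{alg:price} finds a cheap and an expensive labelling that are optimal at almost the same prices. They may disagree on their common items, and the algorithm tries both sets of labels there. It makes $O(\log(B+2))$ priced queries and $O(n)$ value queries.

\begin{algorithm}[ht]
\caption{\bf Two labellings (for an $M$-small instance)}\label{alg:price}
\begin{algorithmic}[1]
\STATE If $c(S(0))\le B$, return $S(0)$
\STATE By bisection on $[0,2M]$, find $\theta^-<\theta^+\le\theta^-+M/(B+1)$ such that $X=S(\theta^+)$ and $X'=S(\theta^-)$ satisfy $c(X)\le B<c(X')$
\STATE $Z\leftarrow X'_{U(X)}$ and $D\leftarrow X'\setminus Z$
\STATE $\alpha\leftarrow(B-c(X))/c(D)$, \ $\delta\leftarrow(B-c(Z))/c(D)$, \ $\delta'\leftarrow\min\{1,\beta\delta\}$
\RETURN the better of $\mathrm{Fill}(X,D,\alpha)$ and $\mathrm{Fill}(Z,D,\delta')$
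\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:price}
For every fixed $\beta\ge1$ and all $k$, a deterministic algorithm with $\mathrm{poly}(n,k,\log(B+2))$ value and priced queries has ratio $\frac{4\beta}{4\beta+1}$ with budget $\beta B$.
\end{theorem}
\begin{proof}
We check the hypothesis of Lemma \ref{lem:guess} for Algorithm \ref{alg:price}. Let $T$ be a labelling of allowed pairs with $c(T)\le B$. If Line 1 returns, its value is at least $f(T)$. Otherwise $c(Z)\le c(X)\le B<c(Z)+c(D)$, so $0\le\alpha\le\delta<1$ and both candidates cost at most $\beta B$.

Define $u\in[0,1)$ by $(1-u)(B-c(X))=u(c(X')-B)$. Dividing by $c(D)$ gives
\begin{equation}\label{eq:balance}
(1-u)\alpha=u(1-\delta).
\end{equation}
Since $\alpha\le\delta$, this implies $u\le\delta$. The optimality of $X$ and $X'$ at their prices gives
$$f(T)\le f(X)+\theta^+(B-c(X)),\qquad f(T)\le f(X')-\theta^-(c(X')-B).$$
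Averaging with weights $1-u$ and $u$, we get
\begin{equation}\label{eq:lp}
f(T)\le(1-u)f(X)+uf(X')+M.
\end{equation}

Let $W$ be the value of the output plus $M$, and let $v=f(X')-f(Z)$. By diminishing returns and monotonicity, $v\le f(D)\le f(X\cup D)$. The first candidate contains $X$, and \eqref{eq:fill} applies to both candidates, so
$$W\ge f(X),\qquad W\ge f(X)+\alpha(v-f(X)),\qquad W\ge f(X')-(1-\delta')v.$$
Put $\xi=\max\{0,v-W\}$. The first two inequalities give $f(X)\le W-\alpha\xi$. Since $v\le W+\xi$ and $\delta'\ge\delta$, the third gives $f(X')\le W+(1-\delta')W+(1-\delta)\xi$. By \eqref{eq:balance}, the terms in $\xi$ cancel in the average:
$$(1-u)f(X)+uf(X')\le\big(1+u(1-\delta')\big)W\le\big(1+\delta\max\{0,1-\beta\delta\}\big)W\le\Big(1+\frac1{4\beta}\Big)W.$$
Together with \eqref{eq:lp}, this shows that the output has value at least $\frac{4\beta}{4\beta+1}f(T)-2M$.
\end{proof}

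For the lower bound we hide two scaled copies of one instance. The optimum spends its whole budget on the first copy and labels the two copies differently. Since the copies are random, any prices look almost the same on both, and the oracle has almost nothing to gain from treating them differently. A small penalty removes the remaining gain.

\begin{theorem}\label{thm:pricehard}
For all fixed $k\ge2$, $\beta\ge1$ and $\varepsilon>0$, no randomized algorithm with polynomially many value and priced queries has ratio $\frac{4\beta}{4\beta+1}+\varepsilon$ with budget $\beta B$.
\end{theorem}
\begin{proof}
By increasing $\beta$ slightly, we may assume that it is rational. Let $u_1=1/(2\beta)$ and $u_2=1-u_1$. The ground set consists of a set $A$ of $N$ items of cost $0$ and a set $D$ of $N$ items of cost $1$. The budget is $B=u_1N$. Choose uniformly random partitions $A=A_1\cup A_2$ and $D=D_1\cup D_2$ with $|A_j|=|D_j|=u_jN$.

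For a labelling $S$, let $s_j$ be the fraction of $A_j$ with label $1$, let $z_j$ be the fraction of $A_j$ with one of the labels $2,\dots,k$, and let $d_j$ be the fraction of $D_j$ that is labelled. Write $\bar s=u_1s_1+u_2s_2$, and define $\bar z$ and $\bar d$ likewise. These averages do not depend on the partitions.

\medskip\noindent\emph{The functions.} Fix a small $\eta\in(0,\frac13)$ and put
$$\Psi(s,d)=s+d-sd+\eta(3s-s^2+3d-d^2).$$
For $x=(s_1,s_2,d_1,d_2)\in[0,1]^4$, let $r=\|(s_1-s_2,\,d_1-d_2)\|$ and
$$F_0=\Psi(\bar s,\bar d),\qquad F_1=\sum_{j=1}^2u_j\Psi(s_j,d_j),\qquad F=(1-\eta)F_1+\eta F_0-\tfrac12\eta^2u_1u_2r^2.$$

The function $F_0$ is strict, and $F_1$ has nonpositive second derivatives. The derivatives of both with respect to $s_j$ or $d_j$ are at least $\eta u_j$. The last term of $F$ changes these by at most $\eta^2u_1u_2$. Its only positive second derivatives are those in $(s_1,s_2)$ and $(d_1,d_2)$. They equal $\eta^2u_1u_2$, while $\eta F_0$ contributes $-2\eta^2u_1u_2$ to each. Hence $F$ is strict. Moreover,
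$$F_1-F_0=-u_1u_2\big((s_1-s_2)(d_1-d_2)+\eta r^2\big),$$
so $F-F_0$ is a quadratic form in $(s_1-s_2,\,d_1-d_2)$. Lemma \ref{lem:smooth} therefore gives $\hat F$ and $r_0$. Define
$$f=\hat F+\bar z/2,\qquad f_0=F_0+\bar z/2,\qquad f_1=F_1+\bar z/2.$$
The term $\bar z/2$ is additive, so $f$ and $f_0$ are monotone $k$-submodular.

A labelling of cost at most $\beta B$ has $\bar d\le\frac12$ and $\bar z\le1-\bar s$. Hence
$$f_0\le\bar s+(1-\bar s)(\bar d+\tfrac12)+4\eta\le1+4\eta.$$
On the other hand, give label $2$ to $A_1$ and label $1$ to $A_2\cup D_1$. This labelling costs $B$ and has $F_1\ge1$, $r=\sqrt2$ and $\bar z/2=\frac1{4\beta}$. So the optimum for $f$ is at least $1+\frac1{4\beta}-2\eta$. For small $\eta$, it remains only to verify the hypothesis of Lemma \ref{lem:hide}.

For a fixed $S$, Hoeffding's inequality gives $r\le r_0$, and hence $f(S)=f_0(S)$, with probability $1-e^{-\Omega(N)}$. This handles value queries. For priced queries, put $\gamma=\frac12\eta^2u_1u_2r_0^2$ and observe that
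\begin{equation}\label{eq:either}
f(S)\le f_0(S)\quad\text{or}\quad f(S)\le f_1(S)-\gamma\qquad\text{for every }S.
\end{equation}
Indeed, if $\hat F>F_0$, then $r>r_0$ and $F\ge\hat F>F_0$. This forces $F_1>F_0$, and so $F\le F_1-\gamma$.

\medskip\noindent\emph{Splitting gains almost nothing.} Fix prices $\pi$. Let $W$ be the maximum of $f_0-\pi$. Let $W_j$ be the maximum of $u_j(\Psi(s_j,d_j)+z_j/2)-\pi$ over labellings of items in $A_j\cup D_j$. Then $W_1+W_2$ is the maximum of $f_1-\pi$. We claim that, with probability $1-\exp(-\Omega(N^{1/3}))$,
\begin{equation}\label{eq:split}
W_1+W_2<W+\gamma.
\end{equation}

Regard ``unlabelled'' as a further option of price $0$. Adding a constant to all $k+1$ prices of an item shifts $W$ and $W_1+W_2$ equally. We may thus assume that the cheapest option of each item has price $0$. In each of the three problems, changing the option of one item changes the function value by at most $4/N$. So lowering all prices above $5/N$ to $5/N$ changes none of the maxima. Now round the prices down to multiples of $\gamma/(8N)$. This changes $W$ and $W_1+W_2$ by at most $\gamma/4$ each.

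Classify the items by their rounded prices and by whether they lie in $A$ or $D$. The number of classes does not depend on $N$. By Hoeffding's inequality, with the stated probability every class $Q$ has $u_j|Q|\pm N^{2/3}$ items in $A_j\cup D_j$, for $j=1,2$. Take a labelling that attains $W_j$, and in each class multiply the number of items that use each option by $1/u_j$. After correcting these numbers by $O(N^{2/3})$, we obtain a labelling of the whole ground set. Up to $o(1)$, its averages are $(s_j,z_j,d_j)$ and its price is $1/u_j$ times the original price. For the rounded prices, therefore, $W_j\le u_jW+o(1)$. Summing over $j$ proves \eqref{eq:split}.

\medskip\noindent\emph{Answering priced queries.} Let $S_0$ be the answer for $f_0$. With probability $1-\exp(-\Omega(N^{1/3}))$, we have both \eqref{eq:split} and $f(S_0)=f_0(S_0)$. Then $S_0$ has utility $W$ under $f$. Consider any $S$ with $f(S)-\pi(S)\ge W$. The second alternative in \eqref{eq:either} would contradict \eqref{eq:split}, so $f(S)\le f_0(S)$. Hence $S$ has utility exactly $W$ under both functions. The maximizers for $f$ thus form a subset of those for $f_0$, and they include $S_0$. With the fixed tie-breaking order, the answer for $f$ is again $S_0$.
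\end{proof}

\section{Discussions}

The analysis of \cite{TWC} locates its loss in the labelling step. Theorems \ref{thm:lab} and \ref{thm:labhard} show that, for large $k$, labelling accounts for some but not all of the gap between $\frac12$ and $1-\frac1e$. The first half of this statement can be made without any oracle for labels. For unit costs and an integer budget, no enumeration is needed, because the last fractional coordinate in Lemma \ref{lem:pipage} can be rounded up. Allow all pairs, let $M\le\OPT$ be the largest singleton value, and run $n^2k/\varepsilon^2$ iterations with the step size of Lemma \ref{lem:ogd}. Value queries alone then produce a single feasible set $R$ with $\E h(R)\ge(0.54-\varepsilon)\OPT$. For large $k$, no polynomial number of value queries can guarantee a labelling that good \cite{ITY}.

Lemma \ref{lem:key} also bounds the correlation gap \cite{ADSY} of $h$. Let $A$ be any random set, let $T$ be a best labelling of $A$, and let $p=\E\one_T$. The linear term in the lemma then has mean zero. Hence the set $R$ with the same marginals as $A$ and independent items satisfies $\E h(R)\ge0.54\,\E h(A)$.

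We have not determined the optimal ratio for labelling queries. For large $k$ it lies between $0.54$ and $1-\frac1e-\varepsilon_0$, and our $\varepsilon_0$ is very small. With budget $\beta B$, the loss lies between $\frac1{4\beta+1}$ and $\frac1{\beta+1}$. Closing these two gaps remains open.

\end{document}
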